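# On the Necessity of Non-Stationary Strategies for Approximate Dynamic Programming in Zero-Sum Markov Games under Unilateral Concentrability

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies Approximate Dynamic Programming for γ-discounted zero-sum Markov Games (MGs) when the sampling distribution covers only the optimal strategy, against every opponent. Under this condition, the PSDP1 algorithm of Pérolat, Piot, Scherrer and Pietquin reaches a loss linear in the per-step error ε. It does so by storing a number of stationary strategies that grows with $H=1/(1-\gamma)$, whereas one suffices in a Markov Decision Process.

We consider all algorithms built from regression, policy evaluation and best-response steps with worst-case error ε in a weighted $L_p$-norm, for a fixed $p<\infty$. On-policy sampling is allowed. If such an algorithm returns a cycle of $m$ randomized stationary strategies, it loses a fraction $\Omega(\gamma^m)$ of the range of values on some turn-based game with two actions and concentrability at most 20. For large $H$ and a small constant $c_0$, this holds even with $e^{c_0H}$ steps and $\epsilon=e^{-c_0H}$. Thus PSDP1 is optimal among cyclic strategies in this regime, and the guarantee of Conservative Policy Iteration does not extend to MGs. We also show that, with $\epsilon\le(1-\gamma)^2$, $\gamma\ge1/2$ and $\epsilon^{-3}$ steps, the best loss of a stationary strategy on such games is $\epsilon^{\Theta(1-\gamma)}$.

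## 1 Introduction

Two-player zero-sum Markov Games (MGs) model sequential decisions against an adversary. Like Markov Decision Processes (MDPs), they have optimal strategies that are stationary. Large games are solved by Approximate Dynamic Programming (ADP), in which each step is accurate only on average over a sampling distribution. The final loss then depends on a concentrability coefficient, which measures how well this distribution covers the states that matter.

For MDPs, it is enough to cover an optimal policy. Two algorithms achieve this [16]. Policy Search by Dynamic Programming (PSDP) [2] returns a long non-stationary policy, and Conservative Policy Iteration (CPI) [9] returns a stationary one. For MGs, the error propagation bounds for stationary strategies in [15, 19] require all pairs of strategies to be covered.

Pérolat, Piot, Scherrer and Pietquin [14] carried PSDP and the non-stationary schemes of [17] over to MGs. Only one of their four algorithms, PSDP1, has a *unilateral* coefficient, which involves the optimal strategy against arbitrary opponents. They point out its two costs: it keeps every strategy it generates, and it solves a best-response problem at each iteration. They also leave the extension of CPI aside, because the value of a strategy is not differentiable in a game.

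We show that, in the error model of ADP, neither cost can be removed and the guarantee of CPI cannot be extended. Our main result is a lower bound for every algorithm that accesses the game through regression, policy evaluation and best-response steps. A cycle of $m$ stationary strategies loses order $\gamma^m$, unless the number of steps or the inverse of the error is exponential in the horizon. PSDP1 stopped after $m$ iterations already achieves this rate. In the same model MDPs are solved by stationary policies, so the obstacle is due to the second player. Our second result is an algorithm which shows that the lower bound for stationary strategies has the right exponent, up to a constant factor.

Earlier lower bounds address other questions. Lesner and Scherrer [12] prove that the $L_\infty$ bounds of specific non-stationary algorithms are tight. Krishnamurthy, Li and Sekhari [11] prove hardness of policy search in MDPs when the policy class cannot represent the greedy step. Daskalakis, Golowich and Zhang [6] separate stationary from non-stationary equilibria computationally, in general-sum games. Our proof borrows two general devices: revealing one secret per oracle call [13, 3], and hiding latent states among many observations, as in [11].

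Section 2 defines the model and Section 3 states the bounds. Section 4 describes the hard games, and Section 5 compares the results with known guarantees. Proofs are in the appendices.

## 2 Background

An MG has a finite state space $S$, finite action sets, a kernel $P$, a reward $r$ and a discount factor γ. We write $H=1/(1-\gamma)$. Rewards are scaled so that $|r|\le1-\gamma$, and all values lie in $[-1,1]$. Player 1 maximizes and Player 2 minimizes.

A *stationary strategy* maps states to distributions over actions. A pair of stationary strategies defines a kernel $\mathcal P_{\mu,\nu}$, a reward $r_{\mu,\nu}$ and the operators
$$\mathcal T_{\mu,\nu}v=r_{\mu,\nu}+\gamma\mathcal P_{\mu,\nu}v,\qquad \mathcal T_\mu v=\min_\nu\mathcal T_{\mu,\nu}v .$$

A *strategy* is a sequence $\mu=(\mu_0,\mu_1,\dots)$ of stationary strategies. It is *cyclic of length $m$* if it has period $m$. For $0\le h\le\infty$ and $f:S\to[-1,1]$, let
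$$v^{h,f}_{\mu,\nu}=\mathcal T_{\mu_0,\nu_0}\cdots\mathcal T_{\mu_{h-1},\nu_{h-1}}f,\qquad v^h_\mu=\mathcal T_{\mu_0}\cdots\mathcal T_{\mu_{h-1}}0 .$$
The value of μ against a best response is $v_\mu=v_\mu^\infty$. Let $\mu^*$ be an optimal stationary strategy, with value $v^*$. Given an initial distribution ρ, the *loss* of μ is $\rho(v^*-v_\mu)$.

**Concentrability.** Let σ be the sampling distribution. The unilateral coefficient $C_{\mu^*}$ is the least $C$ such that $\rho\le C\sigma$ and
$$\rho\,\mathcal P_{\mu^*,\nu_1}\cdots\mathcal P_{\mu^*,\nu_{j-1}}\mathcal P_{\mu_j,\nu_j}\le C\sigma$$
for all $j\ge1$ and all stationary $\nu_1,\dots,\nu_j,\mu_j$. It bounds all the coefficients $c_{\mu^*,q}(j)$ of [14, Theorem 2].

**Algorithms.** We use state-action values, as in the implementations of [14]. For a joint action $a$, put
$$Q[v](s,a)=r(s,a)+\gamma\sum_{s'}P(s'|s,a)v(s'),\qquad \|Q\|_{p,d}^p=\sum_sd(s)\max_a|Q(s,a)|^p .$$
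An algorithm knows the states, the actions, γ, ρ and σ. It may be randomized, and its computation and working memory are unlimited. It learns about $P$ and $r$ through two kinds of calls.

- An **evaluation call** specifies $\mu,\nu,h,f$ and a distribution $d$. It returns some $\hat Q$ with values in $[-1,1]$ such that $\|\hat Q-Q[v^{h,f}_{\mu,\nu}]\|_{p,d}\le\epsilon$. The distribution $d$ is either σ or the occupancy measure
$$(1-\gamma)\sum_{\tau\ge0}\gamma^\tau\sigma\mathcal P_{\mu'_0,\nu'_0}\cdots\mathcal P_{\mu'_{\tau-1},\nu'_{\tau-1}}$$
of a pair $(\mu',\nu')$ chosen by the algorithm.
- A **best-response call** specifies μ and $h$. It returns some ν such that $\|Q[v^{h,0}_{\mu,\nu}]-Q[v^h_\mu]\|_{p,\sigma}\le\epsilon$.

As usual in error propagation, a guarantee must hold for all answers that satisfy these inequalities.

An evaluation call with $h=0$ is a regression step. A best-response call followed by an evaluation call estimates $Q[v^h_\mu]$ within $2\epsilon$. The model therefore contains the state-action forms of the four algorithms of [14], as well as conservative updates with on-policy sampling.

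## 3 Performance Bounds

### 3.1 Two Known Guarantees

Part (a) below is the PSDP1 bound of [14], restated in our model. Part (b) is the standard analysis of exponential weights in MDPs [8, 1].

**Proposition 1.** *Let $C=C_{\mu^*}$.*

*(a) In any MG, PSDP1 uses $2m$ calls and returns a cyclic strategy of length $m$ with loss at most $2\gamma^m+4HC^{1/p}\epsilon$.*

*(b) In an MDP with at most $A$ actions per state, $k$ evaluation calls suffice to return a stationary strategy with expected loss at most $H\big(2C^{1/p}\epsilon+\sqrt{2\ln A/k}\big)$.*

*Proof.* The arguments are recalled in Appendix A. □

### 3.2 A Lower Bound for All Algorithms

**Theorem 1.** *There is an absolute constant $c$ with the following property. Let $\gamma\in(0,1)$, $1\le p<\infty$, $\epsilon\in(0,1]$ and $k,m\ge1$, and put*
$$\Lambda=c\ln\!\big(k\,(2/\epsilon)^p\big).$$
*For every algorithm making at most $k$ calls, there are a turn-based MG with at most two actions per state, distributions ρ and σ with $C_{\mu^*}\le20$, and valid answers to the calls, such that with probability at least $9/10$ the loss of the output μ is at least*

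1. *$\gamma^{m+\Lambda}/50$, if μ is cyclic of length at most $m$;*
2. *$\gamma^{m\Lambda}/50$, if μ uses at most $m$ distinct stationary strategies, in any order;*
3. *$\gamma^{\Lambda}/50$, for any μ, if the algorithm never makes a best-response call.*

*Proof.* The games are defined in Section 4 and analyzed in Appendix B. □

In items 1 and 2 only the output is restricted. The calls may involve arbitrary non-stationary strategies. In our games ρ is a point mass, so the bounds hold in every norm $\|\cdot\|_{p,\rho}$.

**Remark 1 (memory).** Let $\gamma\ge1/2$ and $k(2/\epsilon)^p\le e^{H/c}$. Then $\gamma^\Lambda\ge1/4$, and item 1 gives a loss of at least $\gamma^m/200$. If also $k\ge2m$ and $H\epsilon\le\gamma^m$, Proposition 1(a) matches this up to an absolute factor.

For arbitrary orders, item 2 shows that a loss of δ requires $m\ge H\ln(1/(50\delta))/(2\Lambda)$. This is the memory of PSDP1 up to the logarithmic factor Λ.

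**Remark 2 (CPI).** In MDPs, CPI returns a stationary policy with loss at most $\mathrm{poly}(H,C_{\mu^*})\,\epsilon$ after $\mathrm{poly}(H,1/\epsilon)$ iterations [9, 16]. No algorithm in our model has such a guarantee for MGs. Indeed, take $\epsilon=H^{-a}$ with $a$ large. The guarantee tends to zero as $H\to\infty$. But $\Lambda=O(\ln H)$, so the lower bound in item 1 tends to $1/50$.

**Remark 3 (best responses).** The PSDP2 algorithm of [14] avoids best responses, at the price of a coefficient over all pairs of strategies. By item 3, no algorithm that avoids them has a polynomial guarantee in terms of $C_{\mu^*}$.

### 3.3 The Best Stationary Strategy

For $m=1$ and $k$ polynomial in $1/\epsilon$, the lower bound is a power of ε with exponent of order $1-\gamma$. The following algorithm attains such a power. Suppose each player has at most $A\ge2$ actions per state, and fix integers $h,J,n\ge1$.

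First run PSDP1 for $h$ iterations, and call its output π. Let $\mu^1$ be uniform. Then, for $t=1,\dots,J$:

1. For $i=1,\dots,n$, estimate $Q_i^t=Q[\mathcal T_{\mu^t}^{\,i-1}v_\pi]$ by $\hat Q^t_i$, using two calls.
2. Let $\nu^t_i(s)$ minimize $\hat Q^t_i(s,\mu^t,\cdot)$, and put $g^t(s,a)=\sum_{i=1}^n(2A)^{-i}\hat Q_i^t(s,a,\nu^t_i(s))$.
3. Set $\mu^{t+1}(a|s)\propto\mu^t(a|s)\exp\big(\sqrt{2\ln A/J}\;g^t(s,a)\big)$.

The output is the stationary strategy $\mu^t$ for a uniformly random $t\le J$.

**Theorem 2.** *This algorithm makes $2(h+Jn)$ calls, all with distribution σ. Its expected loss is at most*
$$2\gamma^n+(2A)^n\Big(2\gamma^h+12HC_{\mu^*}^{1/p}\epsilon+\sqrt{8\ln A/J}\Big).$$

**Corollary 1.** *Let $\gamma\ge1/2$ and $\epsilon\le(1-\gamma)^2$. Consider MGs with at most two actions per player and state, and with $C_{\mu^*}\le20$. Among algorithms that make $\lceil\epsilon^{-3}\rceil$ calls and return a stationary strategy, the best worst-case expected loss is*
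$$\Omega\big(\epsilon^{c'p(1-\gamma)}\big)\quad\text{and}\quad O\big(\epsilon^{(1-\gamma)/6}\big),$$
*where $c'$ and the implied constants are absolute.*

*Proof.* Both statements are proved in Appendix A. □

## 4 The Hard Games

The game builds a binary word. A fair coin proposes each bit, and Player 2 either accepts it or appeals to Player 1. The optimal strategy always confirms the coin, so the word is uniform and well covered. However, Player 1 sees the coin only through a secret pad, which the calls do not reveal. Against a learned strategy, Player 2 can therefore steer the word into a rare set $B_1$, where a penalty awaits.

An algorithm that has discovered $B_1$ can steer away from it. This leaves a statistical trace in its strategy. A second set $B_2$ leads to a trap that punishes the trace, provided the same stationary strategy is used again later. Avoiding $B_2$ arms the trap behind $B_3$, and so on. Each call reveals only one new set. Each trap has many replicas, so that on-policy calls cannot disarm them all.

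**Parameters.** Write $[N]=\{1,\dots,N\}$ and put
$$K=k+1,\quad \eta=\frac{(\epsilon/2)^p}{1000K},\quad R=\lceil1/\eta\rceil,\quad L=\lceil\log_2(K^2R)\rceil,\quad n=\Big\lceil32\ln\frac{K^22^L}{\eta}\Big\rceil .$$
Then $L+4\le n$ and $e^{-n/128}\le0.02$. Also $12n\le\Lambda$ for a suitable absolute constant $c$.

Choose $T\ge6n(m+1)$ with $\gamma^T\le\eta$. Then choose $N$ such that
$$6(T+1)K^3(2N)^ne^{-N\eta^2/2}\le1/100. \tag{1}$$
A last integer $M$ will be taken sufficiently large.

**The tree.** A *node* is a sequence of at most $n$ pairs in $[N]\times\{0,1\}$. It is a *leaf* if its length is $n$. A *site* is a pair $y=(x,z)$, with $x$ a non-leaf node and $z\in[N]$. We write $yb$ for the node obtained by appending $(z,b)$ to $x$.

**Secrets.** The following are drawn independently and uniformly:

- maps $\xi_1,\dots,\xi_K$ from sites to bits;
- a pad $\lambda\in\{0,1\}^M$;
- for each *trap* $(i,l)\in[K]^2$, bits $g_{i,l}(z)$ for $z\in[N]$;
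- for each trap, a key $w_{i,l}$ from a public set of $R$ words in $\{0,1\}^L$, these sets being disjoint;
- for each trap with $i\ge2$, a list $D_{i,l}$ of $N$ independent elements of $[M]$.

A leaf belongs to $B_i$ if at least $5n/8$ of its bits agree with $\xi_i$ at the sites where they were appended. By Hoeffding's inequality, a uniform leaf lies in a fixed $B_i$ with probability at most $e^{-n/32}$. The same bound holds for a fixed leaf and a random $\xi_i$.

**Dynamics.** The absorbing states win, lose and draw pay $1-\gamma$, $-(1-\gamma)$ and $0$ per step. All other rewards are zero. Every random draw below is uniform.

1. At start, Player 2 waits or *launches*. A launch leads to a random state among $c_1,\dots,c_n$. Each $c_r$ with $r>1$ leads to $c_{r-1}$, and $c_1$ enters the empty node.
2. Entering a non-leaf node $x$ means moving to offer$((x,z),u)$, with random $z$ and a random bit $u$. Entering a leaf $x$ means moving to leaf$(x)$.
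3. At offer$(y,u)$, Player 2 accepts or appeals. Accepting leads to idle$(y,u)$, which enters $yu$. Appealing leads to judge$(y,j,u\oplus\lambda_j)$, with random $j\in[M]$.
4. At judge$(y,j,e)$, Player 1 picks a bit $b$. If $j$ is in no list, play enters $yb$. If $j\in D_{i,l}$, play moves to win when $b=\xi_{i-1}(y)$ and to lose otherwise. If several lists contain $j$, the first is used.
5. From leaf$(x)$, play moves to key$(I,\emptyset)$, where $I$ is the least index with $x\in B_I$. It moves to draw if there is no such index.
6. At key$(I,w)$ with $|w|<L$, Player 2 appends a bit to $w$. If $w=w_{i,l}$ with $i\ge I$, play moves to gate$(i,l,z)$, with random $z$. Any other word of length $L$ leads to draw.
7. At gate$(i,l,z)$, Player 1 picks a bit. The bit $g_{i,l}(z)$ leads to draw. The wrong bit leads to lose if $i=1$, and to walk$(i,l,\emptyset)$ if $i\ge2$.
8. At walk$(i,l,x)$, Player 2 descends or stops. Descending leads to walk$(i,l,y)$, where $y=(x,z)$ with random $z$. There Player 2 picks a bit $b$ and moves to walk$(i,l,yb)$, or to draw if $yb$ is a leaf. Stopping leads to hold$(i,l,x)$.
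9. At hold$(i,l,x)$, Player 2 waits or *tests*. A test leads to judge$((x,z),j,e)$, with random $z$ and $e$ and a random entry $j$ of $D_{i,l}$.

**Distributions.** Let ρ be the point mass at start. The distribution σ does not depend on the secrets. It is defined through two families of sets.

- The $4n+1$ *layers* are the singletons $\{c_r\}$, the set of leaf states, and, for each depth, the sets of offer, idle and judge states. Each layer has mass $1/(10n)$.
- The *groups* are the single key states, the single states walk$(i,l,\emptyset)$, and the set of gate states of each trap. There are at most $4K2^L$ groups, and each has mass $\eta/(4K2^L)$.

Mass is uniform within each layer and each group. The states start, win and lose have mass $1/10$ each. The state draw has the remaining mass, which exceeds $1/10$. All other states have mass zero.

## 5 A Comparison

The table collects the bounds for two actions and $C_{\mu^*}\le20$.

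| Problem | Output | Upper bound | Lower bound |
|---|---|---|---|
| MDP | stationary | $O(H\epsilon+H/\sqrt k)$ | |
| MG, as in Corollary 1 | stationary | $O(\epsilon^{(1-\gamma)/6})$ | $\Omega(\epsilon^{c'p(1-\gamma)})$ |
| MG, $k\ge2m$ | cycle of length $m$ | $2\gamma^m+O(H\epsilon)$ | $\gamma^{m+\Lambda}/50$ |
| MG, $k\ge2m$ | $m$ strategies, any order | $2\gamma^m+O(H\epsilon)$ | $\gamma^{m\Lambda}/50$ |

In the analyses of value and policy iteration in [17, 14], non-stationarity saves one factor of $H$. Under unilateral concentrability the saving is exponential. To reach a small constant loss, PSDP1 needs $O(H)$ calls with errors of order $1/H$. An algorithm with a stationary output needs $k\epsilon^{-p}\ge e^{\Omega(H)}$.

Positive results under unilateral coverage use information that our calls do not provide. Cui and Du [5] treat tabular games, with a sample size that grows with $|S|$. Zhang, Bai and Jiang [18] obtain stationary strategies by a pessimistic search over a function class that is approximately realizable and Bellman complete. The recent conservative method for games in [7] concerns finite horizons and assumes exact local backups.

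## 6 Conclusion

When only the optimal strategy is covered, ADP for MGs needs both non-stationary strategies and best-response steps, although MDPs need neither. With subexponential resources, PSDP1 has the optimal trade-off between cycle length and loss, down to its error floor.

The lower bounds concern worst-case $L_p$ errors and strategies that depend only on time and state. They are not sample complexity bounds for a given function class, and they do not cover strategies that remember past states. For non-cyclic orders, a factor Λ remains between the lower and upper bounds on memory.

## A Proofs of the Upper Bounds

Put $C=C_{\mu^*}$ and $\delta=4C^{1/p}\epsilon$. Call a distribution *reachable* if it equals $\rho\mathcal P_{\mu^*,\nu_1}\cdots\mathcal P_{\mu^*,\nu_j}$ for some $j\ge0$.

The error of an estimate $\hat Q$ of $Q$ is the function $e(s)=\max_a|\hat Q-Q|(s,a)$. For reachable $d$, Jensen's inequality gives $de\le C^{1/p}\|\hat Q-Q\|_{p,\sigma}$. In particular, $2de\le\delta$ for an estimate obtained from a best-response call and an evaluation call.

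We also use the regret bound for exponential weights [4, Theorem 2.2]. With at most $A$ actions and rate $\sqrt{2\ln A/J}$, the average regret on any sequence of $J$ gain vectors with entries in $[-1,1]$ is at most $\sqrt{2\ln A/J}$.

### A.1 Proof of Proposition 1

(a) Let $v_0=0$. At iteration $j$, PSDP1 estimates $Q[v_{j-1}]$ with error $e_j$ and takes a maximin strategy $\pi_j$ of the estimate. This defines $v_j=\mathcal T_{\pi_j}v_{j-1}$, and $v_j\ge\mathcal T_{\mu^*}v_{j-1}-2e_j$.

Let $\nu_j$ attain the minimum in $\mathcal T_{\mu^*}v_{j-1}$. Since $v^*\le\mathcal T_{\mu^*,\nu_j}v^*$,
$$v^*-v_j\le\gamma\mathcal P_{\mu^*,\nu_j}(v^*-v_{j-1})+2e_j .$$
The cycle $\pi=(\pi_m,\dots,\pi_1)$ satisfies $v_\pi\ge v_m-\gamma^m$. Unrolling the recursion gives, for every reachable $d$,
$$d(v^*-v_\pi)\le2\gamma^m+H\delta. \tag{2}$$

(b) At each state, run exponential weights on estimates of $Q^t=Q[v_{\mu^t}]$, and return a random iterate. We have
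$$v^*-v_{\mu^t}=\sum_{\tau\ge0}\gamma^\tau\mathcal P_{\mu^*}^\tau\big(Q^t(\cdot,\mu^*)-Q^t(\cdot,\mu^t)\big).$$
Apply ρ and average over $t$. Replacing each $Q^t$ by its estimate costs at most $2HC^{1/p}\epsilon$. The regret bound controls the rest. □

### A.2 Proof of Theorem 2

Let $\ell^t_i=v^*-\mathcal T^{\,i}_{\mu^t}v_\pi$. These functions are nonnegative, and $\ell^t_0=\ell_0$ does not depend on $t$.

Let $\mathcal U$ be the kernel of $\mu^*$ against the uniform opponent. As in importance sampling with uniform actions [10], $\mathcal P_{\mu^*,\nu}\le A\,\mathcal U$ entrywise for every ν. With $e^t_i$ the error of $\hat Q^t_i$,
$$v^*\le Q[v^*](\cdot,\mu^*,\nu^t_i)\le\hat Q^t_i(\cdot,\mu^*,\nu_i^t)+e^t_i+A\,\mathcal U\ell^t_{i-1},$$
$$\mathcal T^{\,i}_{\mu^t}v_\pi\ge\hat Q^t_i(\cdot,\mu^t,\nu^t_i)-e^t_i .$$

Define
$$\Phi=\frac1J\sum_t\sum_{i=1}^n(2A)^{-i}\ell^t_i,\qquad E=\frac2J\sum_t\sum_{i=1}^n(2A)^{-i}e^t_i .$$
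Subtract the two inequalities and sum with these weights. The regret bound at each state gives
$$\Phi\le\tfrac12\,\mathcal U(\ell_0+\Phi)+\sqrt{2\ln A/J}+E .$$
Every $\rho\,\mathcal U^j$ is reachable, so $\rho\,\mathcal U^jE\le\delta$. Iterating and applying (2) with $m=h$ gives
$$\rho\Phi\le2\gamma^h+H\delta+2\sqrt{2\ln A/J}+2\delta .$$
Finally, $\frac1J\sum_t\ell^t_n\le(2A)^n\Phi$ and $v_{\mu^t}\ge\mathcal T^{\,n}_{\mu^t}v_\pi-2\gamma^n$. The theorem follows. □

### A.3 Proof of Corollary 1

Take $h=\lceil H\ln(1/\epsilon)\rceil$, $J=\lceil1/\epsilon\rceil$ and $n=\lceil\frac14\log_4(1/\epsilon)\rceil$. Since $H\le\epsilon^{-1/2}$ and $\epsilon\le1/4$, the number of calls is at most $\epsilon^{-3}$. The bracket in Theorem 2 is $O(\sqrt\epsilon)$. Moreover $4^n\le4\epsilon^{-1/4}$ and $\gamma^n\le\epsilon^{(1-\gamma)/6}$. This proves the upper bound.

For the lower bound, use item 1 of Theorem 1 with $m=1$. Here $\Lambda=O(p\ln(1/\epsilon))$ and $\ln(1/\gamma)\le2(1-\gamma)$. □

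## B Proof of Theorem 1

Let $G$ be the random game of Section 4. We write $o(1)$ for a quantity that tends to zero as $M\to\infty$, uniformly over algorithms, with the other parameters fixed. Different lists are disjoint with probability $1-o(1)$.

### B.1 The Optimal Strategy

Let $\mu^*$ play $g_{i,l}(z)$ at gate$(i,l,z)$. At judge$(y,j,e)$, let it play the winning bit if $j$ is listed, and $e\oplus\lambda_j$ otherwise.

**Lemma 1.** *For all values of the secrets, $\mu^*$ is optimal, $v^*(\mathrm{start})=0$ and $C_{\mu^*}\le20$.*

*Proof.* Under $\mu^*$, no other state leads to lose, and listed judge states lead to win. From all other non-absorbing states, Player 2 can avoid win by never appealing and never testing. These states thus have value 0, and $\mu^*$ is optimal.

Under $\mu^*$, the appended bit is always $u$. The draws $(z,u,j)$ are independent of the launch time and of the initial state $c_r$. The pair $(j,u\oplus\lambda_j)$ is uniform. Each bit takes exactly two steps. So, given the launch time, a fixed layer $X$ can be occupied at a fixed time for at most one value of $r$. Each $s\in X$ therefore has probability at most $1/(n|X|)=10\sigma(s)$. An arbitrary last step changes at most the last appended bit, which at most doubles this bound.

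A group is reached only through a leaf of $\bigcup_iB_i$ built under $\mu^*$. This has probability at most $Ke^{-n/32}\le\eta/(K2^L)$, which is four times the mass of a group. Gate states are entered uniformly.

States of mass zero cannot be reached, even with an arbitrary last step. The remaining states have mass at least $1/10$. □

### B.2 Answering the Calls

For $0\le t\le K$, let $G_t$ be the game $G$ with three changes.

- An appeal draws the bit $e$ uniformly, ignoring the pad.
- Leaves outside $B_1\cup\dots\cup B_t$ lead to draw.
- Traps with $\max(i,l)>t$ are *removed*. Their keys and their gate, walk and hold states lead to draw, and their lists are ignored.

Thus $G_K$ differs from $G$ only by the pad. Let $\mathcal F_t$ be generated by the algorithm's random choices, by $\xi_1,\dots,\xi_t$, and by the secrets of the traps in $[t]^2$. The game $G_t$ is $\mathcal F_t$-measurable.

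In the *ideal run*, call $t$ is answered exactly in $G_t$. In this run, call $t$ is $\mathcal F_{t-1}$-measurable and the output is $\mathcal F_{K-1}$-measurable. The whole run is independent of the pad. We will show that its answers are valid in $G$ with high probability.

Let $(\mu,\nu,h,f,d)$ be the arguments of call $t$. For a best-response call, take ν to be the answer, $f=0$ and $d=\sigma$. In this appendix, $Q^t_{\mu,\nu}$, $Q^t_\mu$ and $d^t$ denote $Q[v^{h,f}_{\mu,\nu}]$, $Q[v^h_\mu]$ and $d$ computed in $G_t$.

Let $Z_t$ consist of:

- the leaf states in $\bigcup_{i>t}B_i$;
- the key states whose word is the key of a removed trap;
- the judge states whose index $j$ is in a removed list;
- the gate, walk and hold states of removed traps.

The games $G_t$ and $G_K$ have the same transitions outside $Z_t$. Consider the following trajectory in $G_t$: start from σ and roll in to a sample of $d^t$, play a uniform action, and then follow $(\mu,\nu)$. Let $\zeta_t$ be the probability that it meets $Z_t$.

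**Lemma 2.** *We have $\|Q^t_{\mu,\nu}-Q^K_{\mu,\nu}\|_{1,d^K}\le6\zeta_t$ and $\mathbb E\zeta_t\le3\eta+o(1)$.*

*Proof.* Couple the two games until $Z_t$ is met. The total variation distance between $d^t$ and $d^K$ is at most $\zeta_t$, so replacing $d^K$ by $d^t$ costs at most $2\zeta_t$. At $(s,a)$, the two $Q$-values differ by at most twice the probability of meeting $Z_t$ from $(s,a)$. There are at most two actions, so the norm under $d^t$ is at most $4\zeta_t$.

The trajectory is independent of the secrets outside $\mathcal F_t$. It contains at most one leaf, one complete key word and $n+1$ judge states. These lie in $Z_t$ with probabilities at most $Ke^{-n/32}\le\eta$, $1/R\le\eta$ and $(n+1)K^2N/M$ respectively. The trajectory visits a removed trap only if it starts there, which has probability at most η. □

### B.3 Best Responses

Let π be a stationary strategy. Let $\phi_{i,l}(\pi)$ be the probability that π picks the wrong bit at a uniform gate state of trap $(i,l)$. For a list $D$, put
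$$\kappa_i(\pi,x,D)=\mathbb E\Big[2\,\pi\big(\xi_i(x,z)\,\big|\,\mathrm{judge}((x,z),j,e)\big)-1\Big],$$
where $z$, $e$ and the entry $j$ of $D$ are uniform. Write $\kappa_i(\pi,x)$ when $D=[M]$.

Suppose the lists are disjoint. A test of node $x$ in trap $(i,l)$, with the judge state visited at time τ, then has expected discounted payoff
$$\gamma^{\tau+1}\kappa_{i-1}(\mu_\tau,x,D_{i,l}). \tag{3}$$
With a finite horizon $h$, the factor $\gamma^{\tau+1}$ becomes $\max(\gamma^{\tau+1}-\gamma^h,0)$.

Call a strategy μ *$t$-typical* if, for all $\tau\le T$ and all non-leaf nodes $x$:

- (a) $|\phi_{i,l}(\mu_\tau)-1/2|\le\eta$ whenever $\max(i,l)\ge t$;
- (b) $|\kappa_{i-1}(\mu_\tau,x,D_{i,l})-\kappa_{i-1}(\mu_\tau,x)|\le\eta$ whenever $i\ge2$ and $\max(i,l)\ge t$;
- (c) $|\kappa_i(\mu_\tau,x)|\le\eta$ whenever $i\ge t$.

**Lemma 3.** *An $\mathcal F_{t-1}$-measurable strategy is $t$-typical with probability at least $1-1/(100K)$.*

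*Proof.* Condition on $\mathcal F_{t-1}$, and for (b) also on $\xi_{i-1}$. Each inequality then compares an average of $N$ independent variables in $[-1,1]$ with its mean. The randomness comes from the gate bits in (a), the list entries in (b), and the bits $\xi_i(x,\cdot)$ in (c).

By Hoeffding's inequality, each inequality fails with probability at most $2e^{-N\eta^2/2}$. There are at most $3(T+1)K^2(2N)^n$ of them, so (1) concludes. □

**Lemma 4.** *Suppose call $t$ is a best-response call, μ is $t$-typical and the lists are disjoint. Then*
$$\|Q^K_{\mu,\nu}-Q^K_\mu\|_{1,\sigma}\le8\zeta_t+6\eta+o(1).$$

*Proof.* All values in this proof are taken against a best response and discounted to time 0. Rewards collected after time $T$ thus contribute at most η in absolute value. Traps that are not removed have the same values in $G_t$ and $G_K$. Consider a removed trap $(i,l)$, entered in $G_K$ at any time.

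*Case $i>t$.* By (3), (b) and (c), every test pays at least $-2\eta$. The trap has value at least $-2\eta$.

*Case $i\le t<l$.* Compare it with trap $(i,t)$, entered at the same time. That trap is present in $G_t$ and is available whenever $(i,l)$ is. Conditions (a) and (b) apply to both traps. Corresponding tests have payoffs within $2\eta$, so the values after a wrong bit at the gate are within $2\eta$. If the gate is visited by time $T$, the probabilities of a wrong bit are also within $2\eta$. If it is visited later, both values lie in $[-\eta,\eta]$. Either way, the two traps have values within $4\eta$.

Player 2 can always obtain 0 by typing a word that is not a key. Hence, at all times, the value of key$(I,\emptyset)$ in $G_K$ is at least its value in $G_t$ minus $4\eta$. For $I>t$ the latter value is 0, so the same inequality holds at every leaf.

Now start from a state in the support of σ that is outside $Z_t$ and outside the groups. Let Player 2 follow its best response of $G_K$ in both games until a leaf is reached, and play optimally afterwards. The plays coincide until then, unless an appeal draws an index from a removed list. This has probability at most $nK^2N/M$. Therefore $Q^t_\mu\le Q^K_\mu+4\eta+o(1)$ at these states. The other states have σ-mass at most $\eta+\zeta_t$.

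Since ν is a best response in $G_t$, we have $Q^t_{\mu,\nu}=Q^t_\mu$, and so
$$0\le Q^K_{\mu,\nu}-Q^K_\mu\le|Q^K_{\mu,\nu}-Q^t_{\mu,\nu}|+(Q^t_\mu-Q^K_\mu).$$
By Lemma 2, the norm is at most $6\zeta_t+4\eta+2(\eta+\zeta_t)+o(1)$. □

### B.4 Restoring the Pad

**Lemma 5.** *In the ideal run, replacing $G_K$ by $G$ changes the $L_1$ error of each answer, and the value of the output, by amounts whose expected absolute value is $o(1)$.*

*Proof.* Condition on everything except the pad. For a fixed $v:S\to[-1,1]$, let $\Delta(v)$ be the largest absolute difference, over states and actions, between the expectations of $v$ under the two kernels. The kernels differ only at appeals. At offer$(y,u)$ the difference is
$$\frac1M\sum_j\Big(v(y,j,u\oplus\lambda_j)-\tfrac12v(y,j,0)-\tfrac12v(y,j,1)\Big).$$
It has mean zero and variance at most $1/M$. Thus $\mathbb E\Delta(v)\le\sqrt{S'/M}$, where the number $S'$ of offer states does not depend on $M$.

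Each value function under consideration satisfies, in $G_K$, a recursion $v_\tau=\mathcal T_\tau v_{\tau+1}$. Here $\mathcal T_\tau$ is $\mathcal T_{\mu_\tau,\nu_\tau}$ or $\mathcal T_{\mu_\tau}$, and the functions $v_\tau$ do not depend on the pad. By contraction, passing to $G$ changes $v_0$ and $Q[v_0]$ by at most $\sum_\tau\gamma^\tau\Delta(v_\tau)$ in supremum norm. This has expectation at most $H\sqrt{S'/M}$.

It remains to change the occupancy measure. The integral of a fixed bounded function $\psi$ under an occupancy measure is the value, from σ, of the roll-in pair for the reward $(1-\gamma)\psi$. Apply the same bound with $\psi$ equal to half the pointwise error in $G_K$. □

### B.5 Exploiting the Output

**Lemma 6.** *Suppose μ is $K$-typical and the lists are disjoint. Let $T_0\le T$. Suppose every stationary strategy that μ uses in $[\tau_0,\tau_0+6n)$ is used again in $[\tau_0+6n,T_0)$. Then, in $G_K$,*
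$$v_\mu(\mathrm{start})\le-0.023\,\gamma^{T_0}+o(1).$$

*Proof.* Against a fixed μ, Player 2 faces an MDP with time-dependent transitions. Any history-dependent randomized opponent therefore gives an upper bound on $v_\mu$.

*The attacks.* In attack $i$, Player 2 launches at time $\tau_0$ and appeals at offer$(y,u)$ exactly when $u\ne\xi_i(y)$. We analyze attacks as if no index $j$ were listed. This changes the real play with probability at most $nK^2N/M=o(1)$.

Suppose attack $i$ enters a non-leaf node $x$, and let τ be the time at which the judge state would be visited. Call this visit *defended* if $\kappa_i(\mu_\tau,x)<-1/4$. Let $q_i$ be the probability that attack $i$ makes a defended visit. By (c), $q_K=0$. Let $i$ be the least index with $q_i\le1/2$.

*Reaching the trap.* Player 2 plays attack $i$. At a visit that is not defended, the appended bit agrees with $\xi_i$ with conditional probability
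$$\frac12+\frac12\cdot\frac{1+\kappa_i(\mu_\tau,x)}2\ge\frac{11}{16}.$$
Apply the Azuma–Hoeffding inequality to the agreement indicators, replaced by 1 from the first defended visit onwards. The probability of making no defended visit and missing $B_i$ is at most $e^{-n/128}\le0.02$. The attack thus reaches $B_i$ with probability at least $0.48$.

In that case $I\le i$, and Player 2 types $w_{i,K}$. Otherwise it secures payoff 0. By (a), Player 1 picks the wrong bit at the gate with probability at least $0.49$. If $i=1$, play then reaches lose before time $T_0$, and the lemma follows.

*The test.* If $i\ge2$, then $q_{i-1}>1/2$. In the walk states, Player 2 simulates a fresh copy of attack $i-1$ launched at time $\tau_0$. It draws the initial state $c_r$ privately. At each descent it receives a uniform $z$, and it draws the bit with the law that this bit has in the attack. It stops at the first defended visit $(x,\tau)$. Such a visit occurs with probability $q_{i-1}$, and otherwise the payoff is 0.

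The real leaf is reached by time $\tau_0+3n+1$, and the root of the walk by time $\tau_0+3n+L+4$. The hold state is therefore reached by time $\tau_0+5n+L+3<\tau_0+6n$. Player 2 can thus wait so that the judge state is visited at a time $\tau'<T_0$ with $\mu_{\tau'}=\mu_\tau$. By (3) and (b), the test pays at most
$$\gamma^{\tau'+1}(-1/4+\eta)\le-\gamma^{T_0}/5 .$$
The lemma follows from $0.48\cdot0.49\cdot\frac12\cdot\frac15>0.023$. □

### B.6 End of the Proof

**Validity of the answers.** Take $M$ large enough that $\mathbb E\zeta_t\le4\eta$. By Markov's inequality, $\zeta_t\le100K\eta$ for all $t\le k$, except with probability $0.04$. By Lemma 3, except with probability $0.01$, the strategy in each call $t$ is $t$-typical and the output is $K$-typical.

Increase $M$ so that, except with probability $0.05$, the lists are disjoint and all the changes in Lemma 5 are at most $\min(\eta,\gamma^T/1000)$. Make the $o(1)$ terms of Lemmas 4 and 6 equally small.

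With probability at least $9/10$, all these events hold. Every answer of the ideal run then has $L_1$ error in $G$ at most
$$800K\eta+8\eta\le(\epsilon/2)^p.$$
Pointwise errors are at most 2, so the $L_p$ error is at most ε.

Define the actual answer to be the ideal one when it is valid in $G$, and the exact one otherwise. These answers are always valid. On the event above, the actual run is the ideal run. By Lemmas 1, 5 and 6, its output has loss at least $\gamma^{T_0}/50$ whenever the hypothesis of Lemma 6 holds.

**Item 1.** For a cycle of length at most $m$, take $\tau_0=0$ and $T_0=6n+m\le m+\Lambda$.

**Item 2.** Take $T_0=6n(m+1)\le m\Lambda$, and divide $[0,T_0)$ into $m+1$ windows of length $6n$. Each stationary strategy has at most one last occurrence in $[0,T_0)$. Some window therefore contains no last occurrence. Take $\tau_0$ to be its first time.

**Item 3.** If there are no best-response calls, answer every call in $G_0$ instead. All calls and the output are then $\mathcal F_0$-measurable. Lemma 2 holds with $G_0$ and $Z_0$, and Lemma 5 is unchanged. By Lemma 3, the output is 1-typical except with probability $0.01$. Then $q_1=0$, so the proof of Lemma 6 uses $i=1$ and needs no repeated strategy. Take $\tau_0=0$ and $T_0=6n\le\Lambda$.

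The probability $9/10$ is over both the secrets and the algorithm's random choices. Some fixed value of the secrets therefore achieves it over the algorithm's choices alone. Lemma 1 holds for that value, which completes the proof. □
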